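\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\ltlf}{{\sc ltl}$_f$}
\newcommand{\Syft}{\textsc{Syft}}
\newcommand{\Mona}{\textsc{Mona}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\rem}{\mathrm{rem}}
\newcommand{\mix}{\mathrm{mix}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{LTLf Synthesis under Partial Observability:\\ Two Benchmarks That Separate the Symbolic and Explicit Approaches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabajara and Vardi compared three approaches to {\ltlf} synthesis under partial observability. Two of them perform a subset construction symbolically and solve the resulting game by a backward fixpoint over BDDs. The third builds the minimal automaton of the game explicitly. Their comparison was experimental. We prove that two of their benchmark families separate the approaches unconditionally, and in opposite directions. On the Coin-Game with $n$ coins, with its omitted update rule filled in from their description, an iterate of either symbolic fixpoint needs $2^{2^{\Omega(n)}}$ BDD nodes under every variable ordering. Yet the minimal automaton has only $2^{\Theta(n\log n)}$ states, because each reachable belief state is described by a bounded number of positroids. On Moving-Target the minimal automaton has $2^{\Theta(n)}$ states, while under a natural ordering all symbolic iterates have polynomial size. The upper bounds concern these automata and BDDs, and not the intermediate objects that a particular tool creates while building them.
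\end{abstract}

\section{Introduction}

In synthesis under partial observability, a controller must meet a temporal specification that mentions inputs it cannot read. For Linear Temporal Logic over finite traces ({\ltlf})~\cite{DV13}, De Giacomo and Vardi proved the problem 2EXPTIME-complete and gave two algorithms~\cite{DV16}. Tabajara and Vardi~\cite{TV20} implemented both in {\Syft}~\cite{ZTLPV17} and added a third. Their \emph{belief-state} and \emph{projection-based} approaches take an automaton for the formula, give each of its states a Boolean variable, and compute the winning sets of states by a backward fixpoint over Binary Decision Diagrams (BDDs). The hope is that the BDDs absorb the exponential cost of the subset construction. Their \emph{MSO} approach pays this cost at the start, by having {\Mona} build the minimal automaton of the game, called the \emph{quantified DFA}.

Their experiments produced no single winner. On the \emph{Coin-Game} family the two symbolic approaches failed beyond five coins, and the MSO approach got further. On \emph{Moving-Target} the MSO approach could not build its automaton for the larger instances. Tabajara and Vardi suggested that a portfolio of algorithms is needed, and proposed two improvements: better construction of the quantified DFA, and minimization of the symbolic automaton. Later experiments on a related problem favored the MSO approach~\cite{HDV25}, and Alon et al.~\cite{Alon26} obtained large speedups by generating belief states on the fly. Worst-case hardness applies to all these algorithms alike, so it cannot tell whether one of them is wasteful where another is not. Beyond the familiar exponential gaps between explicit automata, we know of no asymptotic separation between them, and of no lower bound on the BDDs in their fixpoints.

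This work makes three contributions. First, we show that on the Coin-Game both symbolic approaches compute a BDD with $2^{\Omega(2^{n/2}/n^{3/2})}$ nodes, whatever the variable ordering (Theorem~\ref{thm:bdd}). The DFA of the formula has about $2^n$ states, so the symbolic representation fails to save an exponential. Antichains fail as well. The published description of this benchmark omits one subformula, and Section~\ref{sec:coin} states the reading that we use.

Second, we show that the quantified DFA of the same game has $2^{\Theta(n\log n)}$ states and can be built in time $2^{O(n\log n)}$ (Theorem~\ref{thm:dfa}). The general bound for it is doubly exponential. The improvement comes from total positivity: what the system knows about the coins is always described by a few \emph{positroids}, the matroids of real matrices with nonnegative maximal minors. So the doubly exponential cost is due to the symbolic algorithms, and not to the game.

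Finally, we show that Moving-Target reverses the picture. Its quantified DFA is exponential, while one ordering keeps all iterates of both symbolic approaches polynomial (Theorem~\ref{thm:target}). With two routine examples, this shows that each of the three approaches can be superpolynomially smaller than both others, in the size measure of Definition~\ref{def:size} (Theorem~\ref{thm:portfolio}).

The closest lower bounds that we know are those of Edelkamp and Kissmann on BDDs in fully observable puzzles and games~\cite{EK08,EK11}. We use the standard method of counting subfunctions~\cite{Bryant86}. Positroids, their enumeration and their connection to planar networks are due to Postnikov~\cite{Postnikov06}, and describing a projected matroid by its two extreme layers is an idea from the theory of generalized matroids~\cite{Tardos85}. Moving-Target is the pursuit game of~\cite{BW13,Haslegrave14} played on a path. Those papers find the optimal search when the target may start anywhere, whereas we need it for every set of starting positions.

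\section{Preliminaries}

\paragraph{Specifications.}
We use the standard semantics of {\ltlf}~\cite{DV13}. The propositions of a specification $\varphi$ are divided into observable inputs, unobservable inputs and outputs. A \emph{letter} assigns all propositions, and a \emph{visible letter} assigns all but the unobservable ones. A word is a \emph{completion} of the visible word to which it projects. Let $L$ be the set of words that do not satisfy $\varphi$, including the empty word. In each round the system chooses the outputs and then the environment chooses the inputs. In all three approaches, the system wins once the visible word played has no completion in $L$. We write $[n]=\{1,\dots,n\}$.

\paragraph{The Three Approaches.}
The quantified DFA $Q$ is the minimal DFA for the visible words that have no completion in $L$. The MSO approach builds $Q$ explicitly, encodes its states with $\lceil\log_2|Q|\rceil$ bits, and solves a reachability game on it.

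The two symbolic approaches start from an NFA $N$ for $L$ and have a variable $z_s$ for each state $s$. An assignment is thus a set $Z$ of states. For a visible letter $a$, let $\mathrm{post}(Z,a)$ be the set of states reached from $Z$ on completions of $a$. This transition function is stored as one BDD per variable. The \emph{iterates} are
\begin{align*}
W_0&=\{Z : Z\text{ contains no final state of }N\},\\
W_{k+1}&=W_k\cup\{Z:\exists y\,\forall x.\ \mathrm{post}(Z,x\cup y)\in W_k\},
\end{align*}
where $y$ ranges over outputs and $x$ over observable inputs. They are computed as BDDs until they stabilize or contain the set of initial states. Let $L(Z)$ be the language accepted from $Z$. Induction on $k$ gives the following.
\begin{quote}
$(*)$\quad $Z\in W_k$ iff the system can force, within $k$ rounds, a visible word that has no completion in $L(Z)$.
\end{quote}
In particular, membership in $W_k$ depends only on $L(Z)$, and $W_k$ is closed under subsets.

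In the belief-state approach, $N$ is the minimal DFA for $L$. Its states accept the \emph{residuals} $\{v:uv\in L\}$. In the projection-based approach, $N$ is the reversal of the minimal DFA for the reverse of $L$. That DFA is in the same state after reading $v$ and $v'$ backwards iff $v$ and $v'$ belong to the same residuals of $L$. The classes of this equivalence are called \emph{atoms} (cf.~\cite{BT14}), and each state of $N$ accepts exactly one atom. We identify states with the languages that they accept.

\paragraph{Size.}
BDDs are reduced and ordered~\cite{Bryant86}. If fixing the variables before some cut of the ordering yields $K$ different subfunctions, the BDD has at least $K$ nodes. If every cut yields at most $K$, it has at most $K$ nodes per variable. A Boolean combination of a bounded number of polynomial-size BDDs with a common ordering has polynomial size.

\begin{definition}\label{def:size}
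The \emph{size} of an approach on a specification is the number of states of its explicit automaton, plus the total number of BDD nodes in its transition function and its iterates, under the best variable ordering.
\end{definition}

The size leaves out auxiliary objects, such as {\Mona}'s automata for subformulas. Each of our lower bounds is witnessed by a single automaton or a single BDD, so it also bounds time and memory when variables are reordered dynamically.

\section{The Coin-Game}\label{sec:coin}

The Coin-Game of~\cite{TV20} generalizes a three-coin game from~\cite{DR11}. Coins $1,\dots,n$ lie on a circle, and we assume $n\ge 12$. A \emph{configuration} is the set $T\subseteq[n]$ of coins that show tails. A letter consists of a configuration and a bit $\mathit{swap}$, both unobservable, a set of coins that the system asks to flip, and observable bits $\mathit{valid}$ and $\mathit{heads}$. The environment is assumed to obey these rules.
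\begin{enumerate}
\item In the first letter exactly one coin shows tails.
\item In each later letter, called a \emph{move}, $\mathit{valid}$ holds iff the system asks to flip exactly one coin.
\item In a valid move on coin $i$, the new configuration is obtained from the previous one by turning over coin $i$ and, if $\mathit{swap}$ holds, exchanging coins $i-1$ and $i+1$ (mod $n$). The bit $\mathit{heads}$ reports the new side of coin $i$. In an invalid move the new configuration and $\mathit{heads}$ are unconstrained.
\end{enumerate}
The specification says that if the rules are obeyed, then at some point all coins show heads.

This fixes three points in the description in~\cite{TV20}. The update subformula is omitted there, so we take it from the accompanying prose and read $\mathit{swap}$ in the same letter as the flip. For rule~1 we follow the displayed formula, although the prose says heads. We read the leading ``next'' in the formulas for $\mathit{valid}$ and $\mathit{heads}$ as weak, since otherwise every one-letter trace would satisfy the specification.

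For $T\neq\emptyset$, let $L_T$ be the set of sequences of moves from $T$ that obey the rules and never reach the empty configuration. The residuals are $L$, the languages $L_T$, and the empty language, which we ignore. A \emph{belief} is a family $B$ of nonempty configurations, identified with the set of states $\{L_T:T\in B\}$. By $(*)$, $B\in W_k$ iff the system has a strategy under which every play that starts in $B$ and obeys the rules reaches all heads within $k$ moves.

\subsection{Symbolic Phase}

We show that one iterate contains the set-disjointness function on exponentially many pairs of variables, and then use symmetry to defeat every ordering. We begin with the belief-state approach.

\paragraph{Searching for One Coin.}
A wrong guess costs two moves, because the coin must be turned back.

\begin{lemma}\label{lem:search}
Let $A$ be a set of $r-1$ coins, and let $p_1,\dots,p_s$ be distinct coins outside $A$. If $B\in W_k$ contains all the configurations $A\cup\{p_j\}$, then $k\ge r+2(s-1)$.
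\end{lemma}

\begin{proof}
Fix a strategy that wins from $B$ in $k$ moves. The environment never swaps, and on invalid moves it leaves the coins alone and reports tails. It first answers as if the initial configuration were $A$, until $s-1$ of the coins $p_j$ have been flipped or $k$ moves have passed. Let $p$ be one of the $p_j$ that has not been flipped. The answers so far agree with the play from $A\cup\{p\}$. That play has not yet reached all heads, so fewer than $k$ moves have passed. Continue it until it reaches all heads. By then each of the $r$ coins of $A\cup\{p\}$ has been flipped at least once, and each of the other $s-1$ coins $p_j$ at least twice.
\end{proof}

\paragraph{Embedding Disjointness.}
Set
\[
m=\lfloor n/2\rfloor,\qquad E=\{2,4,\dots,2m\},\qquad r=\lfloor m/2\rfloor,\qquad t=m-1-r,\qquad k=r+2t .
\]
No two coins of $E$ are adjacent. Hence swaps have no effect as long as all tails and all flips lie in $E$.

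\begin{lemma}\label{lem:disj}
Let $a,b\in E$ be distinct and let $U=E\setminus\{a,b\}$. Let $B$ be a family of $r$-subsets of $E$ that includes every $r$-subset of $U$ and no set containing both $a$ and $b$. Then $B\in W_k$ iff there is no $A\subseteq U$ such that both $A\cup\{a\}$ and $A\cup\{b\}$ belong to $B$.
\end{lemma}

\begin{proof}
Suppose that there is such an $A$. Then $A\cup\{p\}\in B$ for all $t+2$ coins $p\in E\setminus A$. By Lemma~\ref{lem:search}, winning takes at least $r+2(t+1)>k$ moves.

Suppose that there is none. The system flips the coins of $U$ in turn, and flips a coin back if it is reported as tails. If the initial configuration $T$ lies in $U$, this reaches all heads within $r+2(t-1)$ moves. Otherwise $A=T\cap U$ has $r-1$ elements, and the procedure takes $(r-1)+2t$ moves and reveals $A$. Only one member of $B$ meets $U$ in $A$. The system therefore knows the remaining tail, and flips it in move $k$.
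\end{proof}

\paragraph{Arbitrary Orderings.}
Fix any variable ordering. Consider the graph whose vertices are the $r$-subsets of $E$, two being adjacent when they differ by exchanging one element. Cut the ordering so that half of the vertices, rounded down, have their variables before the cut. Call an edge \emph{split} if its ends are on different sides.

A standard path-counting argument shows that many edges are split. Choose two vertices independently and uniformly, and then a uniform shortest path between them. With probability at least $4/9$ the two vertices are on different sides, and then the path uses a split edge. The path has at most $r$ edges. Permutations of $E$ act transitively on the edges, so all edges are used with the same probability. Hence at least a fraction $4/(9r)$ of the edges are split.

Group the edges by the pair $\{a,b\}$ of elements exchanged. Each group is a matching with $\binom{m-2}{r-1}$ edges, so some group has
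\[
M\ \ge\ \frac{4}{9r}\binom{m-2}{r-1}\ =\ \Omega\bigl(2^{n/2}/n^{3/2}\bigr)
\]
split edges. Let $x_j,y_j$ be the variables of the $j$-th of them, with $x_j$ before the cut. Set the variables of the $r$-subsets of $E\setminus\{a,b\}$ to $1$, and all remaining variables other than the $x_j$ and $y_j$ to $0$. By Lemma~\ref{lem:disj}, $W_k$ becomes
\[
\bigwedge_{j=1}^{M}\neg(x_j\wedge y_j).
\]
The $2^M$ assignments to the $x_j$ give different subfunctions, so the BDD has at least $2^M$ nodes. Moreover, choosing one variable from each pair gives $2^M$ members of $W_k$, no two of which have a common superset in $W_k$. So $W_k$ has at least $2^M$ maximal members.

\paragraph{The Projection-Based Approach.}
Let $C$ be the intersection of all the $L_T$, which is a union of atoms. Let $|T|\ge3$ and $v\in L_T$. If $v$ is empty or starts with an invalid move, then $v\in C$. Otherwise its first letter determines $T$, by undoing the swap and the flip. That letter also has at least two tails, so $v\notin L$, and $L_T$ is the only residual that contains $v$. It follows that $A_T=L_T\setminus C$ is a single atom, and that these atoms are distinct.

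Set the variables of the atoms in $C$ to $1$, let the variable of $A_T$ stand for $T$ when $T$ is an $r$-subset of $E$, and set all other variables to $0$. Since $r\ge3$, a nonempty family $B$ of such sets is then represented by a set of atoms with language $\bigcup_{T\in B}L_T$. By $(*)$, the argument above applies unchanged.

Finally, neither approach can skip $W_k$ by stopping once the initial set is winning. After the first letter the belief consists of all $n$ singletons, and by Lemma~\ref{lem:search} winning from it takes at least $2n-1>k$ moves.

\begin{theorem}\label{thm:bdd}
On the Coin-Game with $n\ge12$ coins, as defined by rules 1--3, the belief-state and projection-based approaches each compute an iterate whose BDD has $2^{\Omega(2^{n/2}/n^{3/2})}$ nodes under every variable ordering. The same bound holds for the number of maximal members of that iterate.
\end{theorem}

\subsection{Explicit Phase}

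We now count the beliefs that can occur in a play. For a family $F$ of sets, define
\begin{gather*}
\add_i(F)=\{T\cup\{i\}:T\in F,\ i\notin T\},\qquad
\rem_i(F)=\{T\setminus\{i\}:T\in F,\ i\in T\},\\
\mix_{ij}(F)=F\cup\{\sigma T:T\in F\},
\end{gather*}
where $\sigma$ exchanges $i$ and $j$. A valid move on coin $i$ applies $\add_i$ or $\rem_i$, according to the report. It then applies $\mix_{i-1,i+1}$ and discards the empty configuration. An invalid move turns a nonempty belief into the family of all nonempty sets, and a wrong value of $\mathit{valid}$ empties the belief. So every nonempty reachable belief arises by valid moves from the family of all singletons or the family of all nonempty sets.

\paragraph{Beliefs as Matrices.}
The \emph{support} of a real matrix with $d$ rows and rank $d$ is the family of $d$-sets of columns whose minor is nonzero. For $d=0$ the support is $\{\emptyset\}$. A \emph{positroid} on an ordered set is the support of such a matrix all of whose maximal minors are nonnegative. We use two facts due to Postnikov~\cite{Postnikov06}.
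\begin{itemize}
\item A positroid remains a positroid when the order of the ground set is shifted cyclically~\cite[Lemma~3.3]{ARW16}.
\item The positroids on an ordered set of size $\ell$ are in bijection with the permutations of that set whose fixed points are colored with two colors~\cite[Theorem~4.3 and Proposition~4.6]{ARW16}. So there are at most $2^\ell\ell!$ of them.
\end{itemize}

\begin{lemma}\label{lem:matrix}
Each of $\add_i$, $\rem_i$ and $\mix_{ij}$ maps a support to a support or to the empty family. The same holds for positroids, provided that $i$ and $j$ are cyclically consecutive in the case of $\mix_{ij}$.
\end{lemma}

\begin{proof}
Let $D_T$ be the minor of the given matrix on the columns $T$. For positroids, we shift cyclically so that $i$ is the first column and $j$ the second. Every sign $\pm$ below is then $+$.

For $\add_i$, replace column $i$ by zero, and insert a first row with $1$ in column $i$ and $0$ elsewhere. For $i\notin T$, the new minor on $T\cup\{i\}$ is $\pm D_T$. Minors that avoid $i$ vanish.

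For $\rem_i$, the result is empty if column $i$ is zero. Otherwise multiply on the left by an invertible matrix $G$ that turns column $i$ into the first unit vector, and delete the first row. For $i\in T$, the new minor on $T\setminus\{i\}$ is $\pm\det(G)D_T$. Minors that use $i$ vanish. For positroids we can take $\det G>0$: this is automatic if $d=1$, and otherwise we may negate the second row of $G$.

For $\mix_{ij}$, replace the columns $v_i,v_j$ by $v_i+\varepsilon v_j$ and $v_j+\varepsilon v_i$. Minors using neither column are unchanged, and those using both are multiplied by $1-\varepsilon^2$. A minor using exactly one becomes $D_T\pm\varepsilon D_{\sigma T}$. For small $\varepsilon>0$, this is nonzero iff $D_T$ or $D_{\sigma T}$ is nonzero.
\end{proof}

Let $R$ be a cyclically ordered set. A \emph{ring family} on $R$ is a family obtained from $\{\emptyset\}$, from all singletons, or from all subsets of $R$, by operations $\add_i$, $\rem_i$, and $\mix_{ij}$ with $i,j$ consecutive. Its members of a given size form a \emph{layer}.

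\begin{lemma}\label{lem:ring}
There are at most $1+(2^\ell\ell!)^2$ ring families on a set of size $\ell$.
\end{lemma}

\begin{proof}
Let $F$ be a nonempty ring family. The operations act on each layer separately. Each nonempty initial layer consists of all sets of one size, and is a positroid, given by a Vandermonde matrix with increasing nodes. By Lemma~\ref{lem:matrix}, every nonempty layer of $F$ is a positroid. It suffices to show that the lowest and highest nonempty layers determine $F$.

There is a matrix with columns $R\cup R'$, for some $R'$ disjoint from $R$, such that $F$ consists of the intersections of $R$ with the members of its support. For the family of all subsets, take two identity matrices side by side. For the other initial families take $R'=\emptyset$. The operations commute with intersection with $R$, so Lemma~\ref{lem:matrix} preserves this property.

Let $d$ be the rank of this matrix. A set $T\subseteq R$ belongs to $F$ iff its columns are independent and the columns $T\cup R'$ have rank $d$. Hence any set lying between two members of $F$ belongs to $F$. Conversely, let $T\in F$. Extending $T$ to a maximal independent subset of $R$ gives a member of size $\mathrm{rank}(R)$, the largest possible. Shrinking $T$ to a minimal set that still has rank $d$ together with $R'$ gives a member of size $d-\mathrm{rank}(R')$, the smallest possible. So $F$ consists exactly of the sets that contain a member of its lowest layer and are contained in a member of its highest layer.
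\end{proof}

\paragraph{Upper Bound.}
Join coin $i-1$ to coin $i+1$ for every $i$. This arranges the coins in one ring if $n$ is odd, and in two rings if $n$ is even. Each operation in a move involves one ring only, and each swap exchanges consecutive coins of a ring.

Suppose first that the empty configuration is never discarded. The family of all subsets is a product of ring families, one per ring, and the family of all singletons is a union of at most two such products. The operations distribute over unions and act on one factor of a product. So after any sequence of valid moves, the family is described by at most four ring families.

It remains to account for discarding. Once the moves and reports are fixed, the number of tails changes by the same amount, $+1$ or $-1$, in all plays at each step. A play therefore avoids the empty configuration iff its final number of tails is at least some threshold, which is common to all these plays. So a reachable belief is determined by four ring families and a threshold in $[n+1]$. By Lemma~\ref{lem:ring}, there are $2^{O(n\log n)}$ reachable beliefs.

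The successors of a belief under all $2^{n+2}$ visible letters can be computed from the rules in time $2^{O(n)}$. A forward subset construction followed by minimization thus builds $Q$ in time $2^{O(n\log n)}$.

\paragraph{Lower Bound.}
We store an arbitrary permutation of $[h]$ in a belief, where $h=\lfloor(n-2)/4\rfloor$. Call coin $2j$ \emph{register} $j$, for $j\in[2h]$, and call coins $1,3,\dots,4h+1$ \emph{helpers}. Since we are constructing visible words, we may choose the reports as well as the flips.

Start from the singletons. Flip coin $1$ with report tails, and then coin $3$ with report heads. The belief is now $\{\{1\}\}$. Next flip coins $3,5,\dots,4h+1$ to tails. Their neighbors show heads, since $4h+2\le n$, so swaps have no effect. Now the helpers are known to be the only tails. The following steps all leave the helpers showing tails, and never pass through the empty configuration.
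\begin{itemize}
\item \emph{Set or test a register.} The neighbors of a register are helpers, so flipping it causes no effective swap. One flip changes a known value. Two flips with suitable reports keep exactly the configurations in which the register has a chosen value.
\item \emph{Mix registers $j$ and $j+1$.} Flip the helper between them twice.
\item \emph{Move the contents of a register to an adjacent register known to show heads.} Mix the two, and test that the first shows heads.
\end{itemize}

For $q=1,\dots,h$ in turn, set register $h$ to tails and mix it with register $h+1$. Then move the contents of these two registers outwards, to registers $q$ and $2h+1-q$. Describe a configuration by the pair $(S,S')$, where $S$ is the set of $q\in[h]$ such that register $q$ shows heads, and $S'$ is the set of $q\in[h]$ such that register $2h+1-q$ shows tails. The belief is now $\{(S,S):S\subseteq[h]\}$.

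Mixing two adjacent registers in the right half optionally applies an adjacent transposition to $S'$. Given a permutation $w$ of $[h]$, perform these mixes along a reduced word for $w$, from right to left. The products of the subwords of a reduced word for $w$ are exactly the permutations $u\le w$ in Bruhat order~\cite[Section~2.2]{BB05}. We therefore reach
\[
B_w=\{(S,u(S)):S\subseteq[h],\ u\le w\}.
\]
Write $u[i,j]=|\{q\le i:u(q)\ge j\}|$. If $u\le w$, then $u[i,j]\le w[i,j]$ for all $i,j$~\cite[Theorem~2.1.5]{BB05}. Hence
\[
w[i,j]=\max\{\,|S'\cap\{j,\dots,h\}| : ([i],S')\in B_w\}.
\]
These numbers determine $w$, so the $h!$ beliefs $B_w$ are distinct.

Given two of them, take a configuration that belongs to only one, and test all registers for its values. One belief becomes empty and the other does not. So the two beliefs correspond to different states of $Q$.

\begin{theorem}\label{thm:dfa}
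The quantified DFA of the Coin-Game with $n\ge12$ coins, as defined by rules 1--3, has at least $\lfloor(n-2)/4\rfloor!$ and at most $2^{O(n\log n)}$ states. A forward subset construction followed by minimization builds it in time $2^{O(n\log n)}$.
\end{theorem}

\section{Moving-Target}\label{sec:target}

In this benchmark an unobservable target walks on the path $1,\dots,n$, where we assume $n\ge4$. In each round the system outputs a set of guesses, and the round is \emph{legal} if this set has one element. The environment is assumed to keep exactly one target, to move it to a neighboring position between rounds, and to raise the observable bit $\mathit{hit}$ whenever its position is guessed. As in the formula of~\cite{TV20}, it may raise $\mathit{hit}$ at other times too. Under these assumptions, all rounds must be legal and some round must have a hit. Let $\Gamma(S)$ be the set of neighbors of the positions in $S$.

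\subsection{Explicit Phase}

Consider two rounds with guesses $G_1,G_2$ and no hit. This visible word is accepted by $Q$ iff no walk is consistent with it, that is, iff $\Gamma([n]\setminus G_1)\subseteq G_2$. So the state after the first round determines $\Gamma([n]\setminus G_1)$. The positions $1,4,7,\dots$ have disjoint nonempty neighborhoods, and hence $|Q|\ge2^{\lceil n/3\rceil}$.

The minimal DFA for $L$ has an initial state, a sink for violated assumptions, and three states for each last position of the target. These three record the mode: \emph{searching} (legal so far, no hit), \emph{found} (legal so far, some hit) or \emph{disqualified} (some illegal round). So $|Q|\le2^{3n+2}$.

\subsection{Symbolic Phase}

For $B\subseteq[n]$, let $\tau(B)$ be the least $k$ for which some guesses $g_1,\dots,g_k$ \emph{catch} $B$. This means that every walk $x_0,\dots,x_k$ with $x_0\in B$ has $x_t=g_t$ for some $t\ge1$. We show that $\tau$ is the optimum of a scheduling problem with at most four jobs, and derive small BDDs from this.

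\paragraph{Fronts and Jobs.}
Fix the guesses and a start $x$. Define \emph{fronts} by $\ell_1=\min\Gamma(\{x\})$, $r_1=\max\Gamma(\{x\})$ and
\[
\ell_{t+1}=\begin{cases}\ell_t+1&\text{if }\ell_t\in\{g_t,1\},\\ \ell_t-1&\text{otherwise,}\end{cases}
\qquad
r_{t+1}=\begin{cases}r_t-1&\text{if }r_t\in\{g_t,n\},\\ r_t+1&\text{otherwise.}\end{cases}
\]
Until $x$ is caught, the possible positions just before guess $t$ are $\ell_t,\ell_t+2,\dots,r_t$. This follows by induction, since removing an interior element of such a set does not change its neighborhood. Being a neighborhood, the set is a singleton only if it is $\{2\}$ or $\{n-1\}$.

The \emph{left job} of $x$ has front $r_t$, and \emph{finishes} the first time that $r_t=g_t=2$. The \emph{right job} has front $\ell_t$, and finishes the first time that $\ell_t=g_t=n-1$. Thus $x$ is caught exactly when the first of its two jobs finishes. Fronts of the same kind and parity cannot cross without merging. So finishing the left job of $x$ also finishes that of every smaller start of the same parity, and symmetrically for right jobs.

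A \emph{cover} of $B$ consists of at most one left job and one right job for each parity. It must satisfy the following: each element of $B$ is at most the start of the left job of its parity, or at least the start of the right job of its parity. A sequence of guesses catches $B$ iff it finishes all jobs of some cover.

\paragraph{One Job per Guess.}
A guess \emph{serves} an unfinished job if it equals its front. We may choose the cover so that no guess serves two of its jobs. Two such jobs would be a left and a right job of the same parity whose fronts are equal at some time. From then on $\ell_t\le r_t+2$ while both are unfinished. Indeed, when $\ell_t=r_t+2$, the difference could grow only if both were served at once.

By symmetry, suppose that the left job finishes first, in round $t$. Then $g_t=2$ and $\ell_t\in\{2,4\}$, so $\ell_{t+1}=3$. Every other unfinished right job of this parity has an even front in round $t$, and so a front of at least $3$ in round $t+1$. All right jobs of this parity therefore finish no later than ours. We replace the two jobs by the right job of the smallest position of that parity.

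\paragraph{Scheduling.}
Give each job the counter $r_t-1$ or $n-\ell_t$, which starts in $[n-1]$. In each round a counter decreases by one if it is served or equals $n-1$, and increases by one otherwise. The job finishes when its counter first reaches $0$. For convenience we let counters continue below $0$. These updates preserve the order between counters of equal parity, and an extra service never increases a counter.

A \emph{schedule} serves at most one job per round. It can be carried out by guessing the front of the chosen job, since accidental services only help. By the previous paragraph, $\tau(B)$ is therefore the least length of a schedule that finishes a cover of $B$.

\begin{lemma}\label{lem:schedule}
Some optimal schedule serves the jobs one after another, without interruptions or idle rounds.
\end{lemma}

\begin{proof}
Delaying a service by one round, into a round in which that job was not served, does not increase its counter after those two rounds. Indeed, serving and then waiting takes $d$ to $d$, while waiting and then serving takes $d$ to $d$ or $d-2$.

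In an optimal schedule, let $J$ be the first job to finish, say in round $c$, and let $d$ be its initial counter. Suppose $d\le n-2$. Then $J$ is served at least $d$ times. Serve it in rounds $1,\dots,d$, and move the other services among the first $c$ rounds to the end of that period, keeping their order. These services are only delayed. So after round $c$ no other counter is larger than before, and the schedule is still optimal.

If $d=n-1$, apply the same argument from the second round on, when the counter of $J$ is $n-2$. The $n-2$ rounds then spent on $J$ bring every other counter to $n-1$ or $n-2$, as dictated by parity, whatever was served in the first round. That round can thus be given to $J$ too. In both cases we conclude by induction on the remaining jobs.
\end{proof}

Suppose that $j\le4$ jobs with initial counters $d_1,\dots,d_j$ are served in that order. Their finishing times satisfy
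\[
c_0=0,\qquad c_i=c_{i-1}+\min(d_i+c_{i-1},\ n-e_i),
\]
where $e_i\in\{1,2\}$ gives the two arguments of the minimum the same parity. In particular $c_i\equiv d_i\pmod2$. For fixed $n$, the $e_i$ thus depend only on the \emph{pattern}, that is, the ordered list of sides and parities of the jobs. The recurrence is monotone, so for each pattern $c_j$ is the minimum of at most $16$ affine functions of the $d_i$. These have coefficients in $\{0,1,2,4,8\}$ and nonnegative integer constant terms of size $O(n)$.

\paragraph{Polynomial BDDs.}
It follows that $\tau(B)$ is the least weight of an accepting run of a nondeterministic scanner with a bounded number of states, which reads the positions $1,\dots,n$ in order. The scanner first picks a pattern and one of its affine functions, and pays the constant term. At each position it chooses which jobs of that parity start there, and pays their terms. It remembers which jobs have been placed, which is enough to check that each element of $B$ is covered. It accepts if each job of the pattern has been placed exactly once.

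After any prefix of the positions, the least weight of reaching a given scanner state is a nonnegative integer of size $O(n)$, or $\infty$. The vector of these weights takes $n^{O(1)}$ values, and it determines the remaining subfunction of the predicate $\tau(B)\le k$. This predicate therefore has a polynomial BDD in the order $1,\dots,n$, uniformly in $k$.

Let $\tau'(P)$ be the capture time when the first guess is made before the target leaves $P$. Then $\tau'(\emptyset)=0$, and otherwise $\tau'(P)=1+\min_g\tau(P\setminus\{g\})$. Letting the scanner ignore one element shows that $\tau'(P)\le k$ also has a polynomial BDD.

\paragraph{The Iterates.}
In the belief-state approach, a set $Z$ that contains a disqualified state is never winning, since the environment can report a hit in every round. For any other $Z$, let $B$ be the set of positions of its searching states, or $[n]$ if $Z$ contains the initial state. A hit during legal play wins at once, and an illegal round while some searching walk survives loses. So $Z\in W_k$ iff $\tau(B)\le k$.

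In the projection-based approach there are also $3n+2$ states. One atom consists of the empty word, and one of the words that violate the assumptions. Call their variables $z_\epsilon$ and $z_\bot$. The other words are classified by their first target position and by the three modes. For a set $Z$, let $P_s,P_f,P_d$ be the positions of its searching, found and disqualified atoms. Then $W_0=\neg z_\epsilon$, and for $k\ge1$,
\[
W_k=\neg z_\epsilon\ \vee\ \Bigl(\neg z_\bot\wedge\Bigl(P_d=\emptyset\ \vee\ \bigl(P_f=\emptyset\wedge(\tau'(P_s)\le k\ \vee\ \tau'(P_d)\le k-1)\bigr)\Bigr)\Bigr).
\]
To verify this with $(*)$, assume that $z_\epsilon$ holds. If $z_\bot$ holds, every visible word has a completion in $L(Z)$, so assume that it does not. If $P_d=\emptyset$, one illegal round wins. If $P_d$ and $P_f$ are both nonempty, the environment wins by always reporting hits. In the remaining case a hit during legal play wins for the system. The system can then win by catching $P_s$, or by catching $P_d$ and playing one illegal round. Nothing else wins against an environment that reports hits exactly from the first illegal round on.

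Order the variables by position, grouping each guess variable with the three state variables of its position, and put the other variables first. In both approaches each iterate is a Boolean combination of a bounded number of polynomial BDDs. There are $O(n)$ distinct iterates, because a cover with one job per parity gives $\tau\le2n$. Finally, each bit of the transition function can be evaluated in one pass in this order with bounded memory. It depends only on the variables placed first, on whether exactly one guess is made, and on a bounded number of disjunctions of conditions on nearby positions.

\begin{theorem}\label{thm:target}
On Moving-Target with $n\ge4$ positions, the quantified DFA has $2^{\Theta(n)}$ states. When the variables are ordered by position, the transition functions and all iterates of the belief-state and projection-based approaches have $n^{O(1)}$ BDD nodes in total.
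\end{theorem}

\section{Overall Comparison}

The two benchmarks give the first two rows of Table~\ref{tab:sizes}. For the upper bounds in the MSO column, note that this approach has $O(|Q|)$ iterates, and that its BDDs involve only $\log_2|Q|+O(n)$ variables.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Belief-state & Projection-based & MSO\\
\midrule
Coin-Game & $2^{2^{\Omega(n)}}$ & $2^{2^{\Omega(n)}}$ & $2^{\Theta(n\log n)}$\\
Moving-Target & $n^{O(1)}$ & $n^{O(1)}$ & $2^{\Theta(n)}$\\
$\alpha_n$ & $n^{O(1)}$ & $2^{\Omega(n)}$ & $2^{\Omega(n)}$\\
$\beta_n$ & $2^{\Omega(n)}$ & $n^{O(1)}$ & $2^{\Omega(n)}$\\
\bottomrule
\end{tabular}
\caption{Sizes in the sense of Definition~\ref{def:size}.}\label{tab:sizes}
\end{table}

The other two rows use only the textbook gap between reading a word forwards and backwards. Let $e,x$ be observable inputs, let $u$ be unobservable, and let $\mathit{last}=\neg X\top$. Define
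\[
\alpha_n=Ge\ \wedge\ X^nx\ \wedge\ \neg\bigl((\neg u)\,U\,(u\wedge x\wedge X^n\mathit{last})\bigr),
\qquad
\beta_n=F(x\wedge X^n\mathit{last}).
\]

The formula $\alpha_n$ has a DFA with $O(n^2)$ states. Its belief-state iterates all equal $W_0$, since the environment can falsify $e$. Words of length $n+1$ with $e$ true and $u$ false lie in pairwise different atoms, because a prefix can bring any of their positions to position $n$. Quantifying $u$ universally turns the last conjunct into $\neg\beta_n$, so once the second conjunct is satisfied, $Q$ must remember the last $n+1$ values of $x$.

For $\beta_n$, both the minimal DFA and $Q$ must remember those values. Its atoms are the sets of words of length $j$, for $0\le j\le n$, and two sets of longer words, according to whether $\beta_n$ holds. A set lies in $W_k$ iff it omits the atom of some length $j\le\min(k,n)$, or $k>n$ and it omits both long atoms. This condition has a linear BDD. In both examples the number of propositions is bounded, so the transition functions are polynomial in the size of $N$ when the propositions are ordered first.

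\begin{theorem}\label{thm:portfolio}
The bounds of Table~\ref{tab:sizes} hold. In particular, for each of the three approaches there is a family of specifications on which the sizes of both other approaches are superpolynomial in its size.
\end{theorem}

\section{Discussion}

Our results support the portfolio suggested in~\cite{TV20}, and they set limits on the two improvements proposed there. However the quantified DFA is built, writing it down takes time $2^{\Omega(n)}$ on Moving-Target and $2^{\Omega(n\log n)}$ on the Coin-Game. On the symbolic side, neither variable reordering nor storing the iterates as antichains of maximal sets~\cite{DDR06} avoids a double exponential on the Coin-Game.

Minimization reduces the state space of that game to a single exponential only if it also removes unreachable states. Distinct families of $r$-subsets of $E$ are inequivalent beliefs: flipping each coin of $T$ to heads and straight back is consistent with such a family iff the family contains $T$. Merging equivalent states therefore leaves doubly exponentially many. In contrast, restricting the belief-state iterates to reachable sets leaves $2^{O(n\log n)}$ satisfying assignments, and hence BDDs of size $2^{O(n\log n)}$ under any ordering. This gives a provable advantage to forward exploration of beliefs, the direction taken in~\cite{Alon26}.

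The bounds are asymptotic, and do not by themselves account for the running times measured on small instances. We have also not bounded the work done inside {\Mona}, which eliminates unobservable propositions one at a time and determinizes after each. Whether this procedure stays within $2^{O(n\log n)}$ on the Coin-Game remains open.

\end{document}
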